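# Regularity of state constrained optimal controls with time-varying delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study state constrained optimal control of integral equations in which the control acts through finitely many time-varying delays. We consider extremals that satisfy a strong Legendre–Clebsch condition, and whose first order constraints are positively independent with respect to the undelayed control. Their regularity, over all data and all horizons, is determined by the group generated by the delayed arguments.

For smooth delays, jumps of the control are always confined to the echoes of the end points if and only if no element of the group has a hyperbolic fixed point. For analytic delays, the same condition is equivalent to Lipschitz continuity up to these jumps, and Cantor parts are always absent if and only if the group has no horseshoe. Horseshoes occur for an open and dense set of systems of two or more analytic delays. Whenever there is one, an open set of strictly convex linear-quadratic problems, on a large enough horizon, has purely singular continuous multipliers.

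**Key-words:** Optimal control, state constraint, integral equations, deviating arguments, Lipschitz continuity, singular measures, groups of diffeomorphisms.

## 1 Introduction

Integral equations with moving limits of integration appear in vintage capital and population models [13]. They include differential equations in which the control acts after several delays. For Volterra equations with a smooth kernel, Bonnans and de la Vega [6] proved continuity and Lipschitz continuity of the control and of the multipliers of first order state constraints. Second order conditions followed in [7]. The paper [6] ends by asking for an analysis of state constraints for other kinds of memory [9], for deviating arguments [22] and for delays.

For ordinary differential equations, the Lipschitz theorem is due to Hager [12]. Galbraith and Vinter [11] weakened its qualification condition to positive independence, and Bonnans [5] allowed constraints of any order.

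For delay systems, maximum principles are given in [3, 24], dependence on the delays is studied in [4], and Lipschitz controls for a class of problems with state-dependent delay are obtained in [16]. Loss of smoothness is familiar in linear boundary value problems with shifted or contracted arguments; see Adkhamova [1], Ivanova [15] and Rossovskii [20]. Otto, Müller and Radons [18] observed that a periodic delay affects a dynamical system according to the dynamics of an associated circle map. These works do not decide for which delays Hager's theorem holds.

This paper answers that question for analytic delays. Let $\Gamma$ be the group generated by the delayed arguments. For the regular extremals defined in section 2, there are exactly three cases.

| The group $\Gamma$ has | What always holds | What occurs with one state and one constraint |
|---|---|---|
| no hyperbolic point | Lipschitz continuity, up to jumps at the echoes of the end points | |
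| a hyperbolic point, no horseshoe | bounded variation, no Cantor part | stable jumps at other times; every Hölder exponent in $(0,1)$ |
| a horseshoe | bounded variation | also stable singular continuous multipliers |

The last case is generic when there are two delays or more. It yields problems whose kernels and obstacle are polynomials, and whose multiplier is a devil's staircase that no small change of these data removes.

Several tools are borrowed. Lemma 4.1 is a version for measures of the jump computation in [6, section 4.2], combined with Kato's inequality [8]. The exponential weights of lemma 4.2 are those of Combes and Thomas [10]. Section 3 adapts standard arguments of one-dimensional dynamics, from Pliss [19], Sacksteder [21], Hurder and Langevin [14], and the book [17].

The results are stated in section 2. Section 3 studies the group, section 4 proves the regularity statements, and section 5 constructs the singular solutions. Open problems are listed in section 6, and the quoted results are recalled in the appendix.

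For a measure $\nu$ and an increasing diffeomorphism $\gamma$, we set $\gamma^*\nu(E):=\nu(\gamma E)$ and $\gamma_*:=(\gamma^{-1})^*$. Thus $d(F\circ\gamma)=\gamma^*dF$. We write $O(\nu)$ for a measure whose variation is at most $C\nu$. The *Cantor part* of a measure is its nonatomic singular part. The jump of $F$ at $t$ is $[F_t]$.

## 2 Setting and statement of the main results

### 2.1 Setting

The *deviations* $\theta_1,\dots,\theta_N$ are increasing $C^\infty$ diffeomorphisms of $\mathbb R$ with $\theta_j(t)<t$. We put $\theta_0:=\mathrm{id}$ and $\sigma_j:=\theta_j^{-1}$. On a horizon $I=[S,T]$, consider

$$
(P)\qquad\begin{cases}
\text{Min }\displaystyle\int_S^T\ell(t,u_t,y_t)\,dt+\phi(y_S,y_T);\\[2mm]
y_t=y_S+\displaystyle\sum_{j=0}^N\int_S^{\max(\theta_jt,\,S)}f_j(t,s,u_s,y_s)\,ds;\\[2mm]
g(t,y_t)\le0\ \text{ on } I;\qquad \Phi(y_S,y_T)\in K .
\end{cases}
$$

All data are $C^\infty$ and $K$ is closed and convex. The control is bounded and the state is Lipschitz. The control, the state and $g$ may be vector valued. A change of variables shows that the equations $\dot y_t=\sum_j k_j(t,u_{\theta_jt},y_{\theta_jt})$, with a smooth prescribed past, are of this form.

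### 2.2 Regular extremals

Let $\tau$ denote the first variable of $f_j$. Given $\bar\alpha\ge0$ and a row vector function $p$ of bounded variation, set

$$
H(t,u,y):=\bar\alpha\ell(t,u,y)+\sum_{j:\ \sigma_jt<T}\Big(p_{\sigma_jt}f_j(\sigma_jt,t,u,y)+\int_{\sigma_jt}^Tp_\tau D_\tau f_j(\tau,t,u,y)\,d\tau\Big).
$$

Along a trajectory, $\int p\,\dot y\,dt=\int(H-\bar\alpha\ell)\,dt$. The Lagrange multiplier rule for $(P)$ therefore takes the following form. We omit the end point conditions, which play no role.

A feasible pair $(\bar u,\bar y)$ is an *extremal* if there are $\bar\alpha$, $p$, and finite measures $d\eta_i\ge0$ carried by $\{t:g_i(t,\bar y_t)=0\}$, such that on $(S,T)$

$$
-dp=D_yH(t,\bar u_t,\bar y_t)\,dt+\sum_iD_yg_i(t,\bar y_t)\,d\eta_i,\qquad D_uH(t,\bar u_t,\bar y_t)=0\ \text{ a.e.}\tag{1}
$$

Constraint $i$ is of *higher order* if $D_yg_i(t,\bar y_t)D_uf_j(t,\theta_jt,u,\bar y_{\theta_jt})=0$ for all $j$ and $u$, whenever $t,\theta_jt\in I$. Otherwise it is of *first order*. We denote by $\mu$ the column vector of the measures $d\eta_i$ of the first order constraints.

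**Definition 2.1.** The extremal is *regular* if the following two conditions hold.

**(H1)** There are $c,\delta>0$ and a set $\Omega\subset I$ of full measure such that $D^2_{uu}H(t,u,\bar y_t)\ge c\,\mathrm{Id}$ whenever $t,t'\in\Omega$, $|t-t'|<\delta$ and $u\in[\bar u_t,\bar u_{t'}]$.

**(H2)** For every $t\in I$ and every one-sided limit $u$ of $\bar u$ at $t$, the vectors $D_yg_i(t,\bar y_t)D_uf_0(t,t,u,\bar y_t)$ of the active first order constraints are positively linearly independent.

We shall see that (H1) implies that $\bar u$ has bounded variation, so the limits in (H2) exist. Condition (H1) holds if $H$ is uniformly strongly convex in $u$. It also holds if $\bar u$ is continuous and $D^2_{uu}H$ is uniformly positive definite along the extremal. Compared with [6, theorem 5.1], we ask for less qualification, but we impose the Legendre–Clebsch condition on the whole control space.

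All counterexamples will be of the following type, with a scalar state and a vector control:

$$
(Q)\qquad\text{Min }\tfrac12\int_S^T|u_t|^2dt;\qquad (Au)_t:=\sum_{j=0}^N\int_S^{\max(\theta_jt,\,S)}B_j(t,s)u_s\,ds\le\psi(t)\ \text{ on } I.
$$

Here the $B_j$ and $\psi$ are smooth, $B_0(t,t)\ne0$ on $I$, and $\psi(S)>0$. An *open set of problems* $(Q)$ is a nonempty set of data $(B,\psi)$ that is open for the $C^2$ norm. The horizon, the deviations and the number of controls are kept fixed.

A *multiplier* of $(Q)$ is a measure $\mu\ge0$ such that $\bar u:=-A^*\mu$ is feasible and $\int(A\bar u-\psi)\,d\mu=0$. In that case every feasible $u$ satisfies

$$
\tfrac12\|u\|_2^2\ge\tfrac12\|u\|_2^2+\int(Au-\psi)\,d\mu=\tfrac12\|\bar u\|_2^2+\tfrac12\|u-\bar u\|_2^2 .
$$

So $\bar u$ is the unique solution. It is a regular extremal, with $\bar\alpha=1$ and $p_t=\mu((t,T])$.

### 2.3 Statement of the main results

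Let $\Gamma$ be the group generated by the deviations.

- A *hyperbolic point* is a $t\in\mathbb R$ such that $\gamma t=t$ and $\gamma'(t)\ne1$ for some $\gamma\in\Gamma$.
- A *horseshoe* is a pair of elements of $\Gamma$ that map some compact interval onto two disjoint subintervals of it.

A horseshoe produces a hyperbolic point, by lemma 3.3.

The *letters* are the maps $\theta_j,\sigma_j$ with $j\ge1$. A *path* of length $n$ consists of points $t_0,\dots,t_n$ and letters $s_l$ with $t_l=s_lt_{l-1}$. Its *product* is $\gamma=s_n\cdots s_1$, and its *slope* is $\gamma'(t_0)$. It is *in* $I$ if all its points are.

Let $d(t,t')\le\infty$ be the least length of a path in $I$ from $t$ to $t'$, and let $d(t):=\min(d(t,S),d(t,T))$. The countably many times with $d(t)<\infty$ are the *echo times*. Jumps there cannot be excluded, since $H$ is in general discontinuous at $\theta_jT$ even without state constraints.

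**Theorem 2.2.**

(i) *Assume that $\Gamma$ has no hyperbolic point. For each regular extremal there are $C>0$ and $\rho\in(0,1)$ such that*

$$
|[\bar u_t]|+|\mu(\{t\})|\le C\rho^{\,d(t)},\qquad t\in(S,T).\tag{2}
$$

*In particular, jumps occur only at echo times.*

(ii) *If in addition the deviations are analytic, then on $(S,T)$*

$$
|d\bar u|+|\mu|\le C\Big(dt+\sum_{d(t)<\infty}\rho^{\,d(t)}\delta_t\Big).\tag{3}
$$

*In particular, $\bar u$ is Lipschitz whenever it is continuous.*

(iii) *Assume that $\Gamma$ has a hyperbolic point. On a suitable horizon, there is an open set of problems $(Q)$ whose optimal control jumps at a time that is not an echo time. For each $\beta\in(0,1)$, there is also a problem $(Q)$ whose optimal control is Hölder continuous with exponent $\beta$ and with no larger exponent.*

**Theorem 2.3.**

(i) *If the deviations are analytic and $\Gamma$ has no horseshoe, then $d\bar u$ and $\mu$ have no Cantor part, for every regular extremal.*

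(ii) *If $\Gamma$ has a horseshoe, then on a suitable horizon there is an open set of problems $(Q)$ with the following properties. Multipliers exist, and each of them is nonzero, nonatomic and singular. The optimal control is continuous but not absolutely continuous.*

By density, the open sets in these theorems contain problems with polynomial $B_j$ and $\psi$.

**Proposition 2.4.** *If the deviations are analytic and the commutator subgroup of $\Gamma$ is not abelian, then $\Gamma$ has a horseshoe. For $N\ge2$, the systems with a horseshoe are open and dense among systems of analytic deviations, for $C^\infty$ convergence on compact sets.*

**Example 2.5.** Constant delays have no hyperbolic point, and neither does a single deviation. Now let

$$
\theta_1t=t-1,\qquad\theta_2t=t-h-b\sin(2\pi rt),\qquad 0<b<h,\quad 0<2\pi rb<1 .
$$

If $r=1$, the group is abelian and so has no horseshoe. It has a hyperbolic point exactly when the circle map $\theta_2$ mod $1$ has a hyperbolic periodic orbit. If $r$ is irrational, there is a horseshoe however small $b$ is (section 3.3).

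## 3 Study of the group of deviations

### 3.1 Slopes of long paths

**Lemma 3.1.** *Given $I$ and $a>0$, there are $r,a'>0$ with the following property. Every path in $I$ of length $n$ and slope at most $e^{-3an}$ has at least $a'n$ indices $l<n$ such that*

$$
(s_k\cdots s_{l+1})'\le e^{-a(k-l)}\ \text{ on }[t_l-r,t_l+r],\qquad l<k\le n.\tag{4}
$$

*Proof.* Set $E_l:=\sum_{i\le l}(\log s_i'(t_{i-1})+2a)$. Then $E_0=0$, $E_n\le-an$, and the increments are bounded below by some $-L<0$.

For an integer $0\le m<an/L$, let $l$ be the last index with $E_l\ge-mL$. Then $l<n$ and $E_l<-(m-1)L$, so different values of $m$ give different indices. For $k>l$ we have $E_k<E_l$, which gives $(s_k\cdots s_{l+1})'(t_l)\le e^{-2a(k-l)}$.

Choose $r$ such that $\log s'$ oscillates by at most $a$ on $[t-r,t+r]$, for every letter $s$ and every $t\in I$. Then (4) follows by induction on $k$. □

Call $t\in I$ *expanding* if, for some $a>0$, there are paths in $I$ from $t$ of arbitrarily large length $n$ and slope at least $e^{3an}$.

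**Lemma 3.2.**

(i) *If $\Gamma$ has no hyperbolic point, then for each $\varepsilon>0$ all paths in $I$ of length $n$ have slope at most $C_\varepsilon e^{\varepsilon n}$.*

(ii) *If $\Gamma$ has no horseshoe, the set of expanding points is countable.*

*Proof.* (i) Otherwise, after reversing paths, lemma 3.1 applies to arbitrarily long paths with a fixed $a$. Two of the indices it provides, say $l<k$, then satisfy $|t_k-t_l|\le(1-e^{-a})r$. By (4), $s_k\cdots s_{l+1}$ contracts $[t_l-r,t_l+r]$ into itself. Its fixed point is hyperbolic.

(ii) Let $t$ be expanding. Apply lemma 3.1 to the reversed paths and take the first index it provides. This gives $h_n\in\Gamma$ and $x_n\in I$ such that $h_nx_n=t$ and $h_n'\to0$ uniformly on $[x_n-r,x_n+r]$.

After extraction, all $x_n$ lie in the interior of one compact interval $U$ of length $r$. Then $h_1^{-1}h_n$ tends to the constant $x_1$ in $C^1(U)$. For large $n$ it contracts $U$ into itself, and its fixed point tends to $x_1$.

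Two contractions of $U$ with different fixed points have powers that form a horseshoe. So these fixed points all equal $x_1$. Hence $x_1$ is hyperbolic, and so is $t=h_1x_1$. Finally, hyperbolic points are countable, because $\Gamma$ is countable and the hyperbolic fixed points of a given map are isolated. □

### 3.2 Cycles and chains

A *contracting cycle* is a closed path $t_0,\dots,t_k=t_0$ with $t_1,\dots,t_k$ distinct and slope less than $1$.

**Lemma 3.3.**

(i) *The orbit of a hyperbolic point contains a contracting cycle.*

(ii) *Assume that $\Gamma$ has a horseshoe. Then it has a hyperbolic point. Moreover, there are $a,C>0$ such that, for arbitrarily large $n$, one can find letters $s_1,\dots,s_n$, pairwise disjoint compact intervals $J_1,\dots,J_n\subset[-C,C]$, and an index $n'\in[n-C,n)$ with*

$$
J_l=s_lJ_{l-1}\quad(2\le l\le n),\qquad s_1J_{n'}\cup s_1J_n\subset\operatorname{int}J_1,\tag{5}
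$$

$$
|J_l|\le Ce^{-2an},\qquad\gamma_l'\le Ce^{-2al}\ \text{ on }J_1.\tag{6}
$$

*Here $\gamma_l:=s_l\cdots s_2$ and $\gamma_1:=\mathrm{id}$.*

*Proof.* (i) Take a shortest closed path in the orbit with slope different from $1$. It repeats no point, since otherwise it would split into two shorter closed paths whose slopes multiply. Reverse it if necessary.

(ii) Let $h_1,h_2$ be a horseshoe on $U$. Put $w_m:=h_{i_m}\cdots h_{i_1}$, with independent uniformly distributed indices. The $2^m$ possible intervals $w_mU$ are disjoint, so $\sum_m|w_mU|$ has finite expectation. Fix a sequence for which this sum is finite.

The oscillation of $\log w_m'$ on $U$ is then bounded, and so $w_m'\to0$ uniformly. For large $m$, the map $w_m$ contracts $U$ to a hyperbolic point $z$. One of $h_1z,h_2z$ differs from $z$, and its iterates under $w_m$ tend to $z$. Hence the orbit of $z$ has no isolated point.

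Let $Z$ be a contracting cycle in this orbit, of length $k$ and slope $\kappa=e^{-2ak}$. Start from a point of the orbit outside $Z$ but very close to it, and follow the letters of the cycle. This gives an infinite path $Z'$ of distinct points, which avoids $Z$ and converges to it.

Take a shortest path from $Z$ to $Z'$ and continue along $Z'$. We obtain a path $x_l=s_lx_{l-1}$ with $x_0\in Z$, whose other points are distinct and lie outside $Z$.

Let $\gamma$ be the product of the cycle based at $x_0$. Let $\zeta$ be a local coordinate at $x_0$ with $\zeta\circ\gamma=\kappa\zeta$ (lemma 7.2). For a suitable large $l_0$, the letters after $l_0$ repeat this cycle and $x_{l_0+mk}=\gamma^mx_{l_0}$. We may normalize $|\zeta(x_{l_0})|=1$.

There is a neighbourhood $V$ of $x_0$ whose images $s_l\cdots s_1V$, $l\ge1$, are pairwise disjoint, and on which $(s_l\cdots s_1)'\le Ce^{-2al}$. For large $l$, both facts are read in the coordinate $\zeta$. The finitely many other images are separated by shrinking $V$, since each $x_l$ with $l\ge1$ is isolated in $Z\cup\{x_1,x_2,\dots\}$.

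For large $m$, take $J_0:=\{|\zeta|\le2\kappa^m\}\subset V$ and $J_l:=s_l\cdots s_1J_0$, with $n':=l_0+mk$ and $n:=n'+k$. Since $|\zeta|<2$ on $J_{l_0}$, both $J_{n'}$ and $J_n$ lie in $\operatorname{int}J_0$. This gives (5) and (6). □

### 3.3 Analytic deviations

**Lemma 3.4.** *Let the deviations be analytic, with no horseshoe. Then $\Gamma$ is abelian or preserves a nonempty locally finite set. Its commutator subgroup is abelian. For each $I$, the number of products of paths in $I$ of length at most $n$ grows at most polynomially in $n$.*

*Proof.* Crossed elements, defined in the appendix, give a horseshoe. Indeed, suppose that $h_1x=x$, that $h_1<\mathrm{id}$ on $(x,x')$, and that $h_2x<x''$ both lie in $(x,x')$. For large $m$, the maps $h_1^m$ and $h_2h_1^m$ form a horseshoe on $[x,x'']$. The other configurations are symmetric.

By lemma 7.3, $\Gamma$ therefore preserves a nonzero Radon measure $\mathfrak n$. The signed $\mathfrak n$-measure of $[t,\gamma t)$ does not depend on $t$, and it defines a homomorphism $\Gamma\to\mathbb R$. If $\gamma$ is in the kernel, the open interval between $\gamma^{-1}t$ and $\gamma t$ is $\mathfrak n$-null. So commutators fix $\operatorname{supp}\mathfrak n$ pointwise.

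If $\Gamma$ is abelian, all claims are clear. Otherwise, analyticity forces $\operatorname{supp}\mathfrak n$ to be locally finite. Being invariant under $\theta_1$, it is an increasing sequence $(z_i)_{i\in\mathbb Z}$. Thus $\gamma z_i=z_{i+\iota(\gamma)}$ for a homomorphism $\iota:\Gamma\to\mathbb Z$.

We claim that $\ker\iota$, which contains all commutators, is abelian. Let $h_1\ne\mathrm{id}$ and $h_2$ belong to it, and let $z'$ be their first common fixed point to the right of $z_0$. Apply the preceding argument to the group they generate, acting on $(z_0,z')$. The infimum of the support of the invariant measure is a common fixed point, hence equals $z_0$. The fixed points of the commutator of $h_1$ and $h_2$ thus accumulate at $z_0$, and this commutator is the identity.

Finally, $\iota$ is bounded on the products of paths in $I$. Choose a representative $r_i\in\iota^{-1}(i)$ for each value $i$, with $r_0=\mathrm{id}$. For a path in $I$, put $i_l:=\iota(s_l\cdots s_1)$. Its product is $r_{i_n}$ times the $n$ factors $r_{i_l}^{-1}s_lr_{i_{l-1}}$. These factors belong to a fixed finite subset of the abelian group $\ker\iota$, which gives the polynomial bound. □

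*Proof of proposition 2.4.* The first claim is contained in lemma 3.4.

If $h_1,h_2$ is a horseshoe on $U$, then $h_1h_2$ and $h_2h_1$ map $U$ onto disjoint subintervals of its interior. This condition is open.

For density, lift to $\mathbb R$ two Möbius maps of the circle that generate a free group of rank two. Choose lifts $\tilde\theta_1,\tilde\theta_2<\mathrm{id}$. There are a word $w$ in the second derived subgroup of the free group and a time $t$ with $w(\tilde\theta)t\ne t$. Put $\theta_j^\varepsilon:=(1-\varepsilon)\theta_j+\varepsilon\tilde\theta_j$ for $j=1,2$. The function $\varepsilon\mapsto w(\theta^\varepsilon)t-t$ is analytic on $[0,1]$ and nonzero at $1$, so it has finitely many zeros. For all other $\varepsilon$, the first claim gives a horseshoe. □

In example 2.5 with $r$ irrational, $\Gamma$ is not abelian. The orbit of any $z$ contains the points $\theta_2(z+m)-m$, $m\in\mathbb Z$, which are dense in an interval. Lemma 3.4 therefore gives a horseshoe.

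## 4 Regularity of the control and multipliers

Fix a regular extremal. In this section $d\bar u$, $\mu$ and

$$
\lambda:=dt+\sum_{j\ge1}(\delta_{\sigma_jS}+\delta_{\theta_jT})
$$

are restricted to $(S,T)$ and then extended by zero to $\mathbb R$.

### 4.1 The differentiated optimality system

**Lemma 4.1.** *The control has bounded variation. There are a constant $C$ and bounded Borel matrices $b_j(t)$, zero unless $t,\sigma_jt\in(S,T)$, with the following property. Let $v_j,\xi_j,z$ be the densities of $\theta_j^*d\bar u$, $\sigma_j^*\mu$ and $\lambda$ with respect to any finite measure that dominates them. Then almost everywhere for that measure,*

$$
c|v_0|^2\le\sum_{j\ge0}\xi_j^\top b_j(t)v_0+Cz|v_0|,\tag{7}
$$

$$
|\xi_0|\le C\Big(|v_0|+z+\sum_{j\ge1}|\xi_j|\Big),\tag{8}
$$

$$
\sum_{j\ge0}\theta_j'(t)\,\xi_0^\top b_j(\theta_jt)v_j\le Cz|\xi_0|.\tag{9}
$$

*Proof.* a) Let $P_j(t):=p_{\sigma_jt}$ if $\sigma_jt<T$, and $P_j(t):=0$ otherwise. We can write $D_uH(t,u,\bar y_t)=\Psi(t,u,P(t))$. The function $\Psi$ is affine in $P$, and it is locally Lipschitz together with its derivatives in $(u,P)$.

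By (1) and (H1), for nearby $t,t'$ in a set of full measure,

$$
c|\bar u_{t'}-\bar u_t|\le|\Psi(t,\bar u_{t'},P(t))-\Psi(t',\bar u_{t'},P(t'))|\le C\big(|t-t'|+|P(t)-P(t')|\big).
$$

So $\bar u$ has a representative of bounded variation.

b) Put $\bar u_t^\varsigma:=\bar u_{t-}+\varsigma[\bar u_t]$. For $t,\sigma_jt\in(S,T)$, let $b_j(t)$ have the rows

$$
D_yg_i(\sigma_jt,\bar y_{\sigma_jt})\int_0^1D_uf_j(\sigma_jt,t,\bar u_t^\varsigma,\bar y_t)\,d\varsigma,
$$

where $i$ runs over the first order constraints. The same expression vanishes for the other constraints.

Apply the chain rule (lemma 7.1) to $\Psi(t,\bar u_t,P(t))=0$, and compute $dP_j$ from (1). This gives

$$
R_t\,d\bar u=\sum_jb_j^\top\sigma_j^*\mu+O(\lambda).\tag{10}
$$

Here $R_t$ is the average of $D_u\Psi$ along the jump segment of $(\bar u,P)$. By (H1), $D_u\Psi(t,\bar u_t^\varsigma,P(t\pm))\ge c\,\mathrm{Id}$. Since $\Psi$ is affine in $P$, we get $R_t\ge c\,\mathrm{Id}$. Multiplying the densities in (10) by $v_0$ proves (7).

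c) Let $b_0^-(t)$ be defined as $b_0(t)$, with $\bar u_{t-}$ in place of $\bar u_t^\varsigma$. The vector $\xi_0$ is nonnegative, and its inactive components vanish. By (H2) and compactness of the set of pairs $(t,\bar u_{t\pm})$,

$$
|\xi_0|\le C|(b_0^-)^\top\xi_0|\le C|b_0^\top\xi_0|+C|[\bar u_t]|\,|\xi_0|.
$$

At a jump time, $|[\bar u_t]|\,|\xi_0|=|\mu(\{t\})|\,|v_0|\le C|v_0|$. Thus (8) follows from (10).

d) Let $G$ be the vector of first order constraints along the extremal. Up to a Lipschitz function, $\dot G_i(t)$ equals

$$
\sum_{j:\ \theta_jt>S}\theta_j'(t)\,D_yg_i(t,\bar y_t)\,f_j(t,\theta_jt,\bar u_{\theta_jt},\bar y_{\theta_jt}).
$$

The chain rule gives $d\dot G=\sum_j\theta_j'\,\theta_j^*(b_j\,d\bar u)+O(\lambda)$ on $(S,T)$. By complementarity, (9) is therefore a consequence of

$$
d\dot G_i\le0\quad\text{on }\{G_i=0\}\cap(S,T).\tag{11}
$$

To prove (11), take a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,-1]$ and $\chi(0)=1$. For a test function $\varphi\ge0$, integration by parts gives

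$$
\int\varphi\,\chi(G_i/\varepsilon)\,d\dot G_i\le-\int\dot\varphi\,\chi(G_i/\varepsilon)\,\dot G_i\,dt .
$$

As $\varepsilon\downarrow0$, the left side tends to $\int_{\{G_i=0\}}\varphi\,d\dot G_i$. The right side tends to $0$, since $\dot G_i=0$ a.e. on $\{G_i=0\}$. □

### 4.2 An estimate along orbits

The bilinear terms of (7) and (9) cancel when they are summed along an orbit, provided that each point is weighted by the slope of a path leading to it. A hyperbolic point is exactly what makes this weight multivalued.

**Lemma 4.2.** *There are $\varepsilon,C>0$ with the following property. Let $\Gamma$ act on a countable set $X$, and let $x\mapsto t_x\in\mathbb R$ be equivariant. Let $v,\xi,z$ be functions on $X$ that vanish unless $t_x\in(S,T)$. Assume that (7)–(9) hold for every $x$, at $t=t_x$, with $v_j=v(\theta_jx)$, $\xi_j=\xi(\sigma_jx)$ and $z=z(x)$.*

*Let $w\ge0$ satisfy*

$$
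e^{-\varepsilon}\theta_j'(t_x)w(x)\le w(\theta_jx)\le e^{\varepsilon}\theta_j'(t_x)w(x)\quad\text{whenever }t_x,\theta_jt_x\in(S,T),
$$

*and write $\|\cdot\|$ for the norm of $\ell^2(X,w)$. If $\|v\|+\|\xi\|<\infty$, then $\|v\|+\|\xi\|\le C\|z\|$.*

*Proof.* We may assume $\varepsilon\le1$ and $\|z\|<\infty$. The weights of neighbouring points above $(S,T)$ are uniformly comparable. Since $\sigma_jt-t$ is bounded below by a positive constant on $I$ for $j\ge1$, the iteration of (8) stops after a bounded number of steps. Hence $\|\xi\|\le C(\|v\|+\|z\|)$.

Multiply (7) by $w(x)$, sum over $x$, and replace $x$ by $\theta_jx$ in the $j$th term:

$$
c\|v\|^2\le\sum_x\sum_jw(\theta_jx)\,\xi(x)^\top b_j(\theta_jt_x)\,v(\theta_jx)+C\|z\|\|v\|.
$$

Replacing $w(\theta_jx)$ by $\theta_j'(t_x)w(x)$ costs at most $C\varepsilon\|\xi\|\|v\|$. Then (9) gives

$$
c\|v\|^2\le C\varepsilon\|\xi\|\|v\|+C\|z\|(\|v\|+\|\xi\|).
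$$

The constants do not depend on $\varepsilon$, so the result follows for $\varepsilon$ small. □

### 4.3 Continuity and Lipschitz behavior

*Proof of theorem 2.2(i).* Fix $t\in(S,T)$ and let $X:=\Gamma t$. Let $v(x),\xi(x),z(x)$ be the masses of $d\bar u,\mu,\lambda$ at $x$. They satisfy (7)–(9), because these relations are homogeneous.

Since there is no hyperbolic point,

$$
w(\gamma t):=\gamma'(t)e^{-\varepsilon d(t,\gamma t)}
$$

is well defined. By lemma 3.2(i), $w(x)\le Ce^{-\varepsilon d(t,x)/2}$, uniformly in $t$. The jumps are summable, so lemma 4.2 applies. The function $z$ is supported by at most $2N$ neighbours of $S$ and $T$, and $w(t)=1$. This gives (2) with $\rho=e^{-\varepsilon/4}$. □

*Proof of theorems 2.3(i) and 2.2(ii).* In both cases there is no horseshoe, so lemmas 3.2(ii) and 3.4 apply. Choose summable numbers $c_\gamma>0$ and set

$$
\mathfrak m:=\sum_{\gamma\in\Gamma}c_\gamma\,\gamma^*(|d\bar u|+|\mu|+\lambda).
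$$

For $t\in(S,T)$, let $v(\gamma),\xi(\gamma),z(\gamma)$ be the densities at $t$ of $\gamma^*d\bar u,\gamma^*\mu,\gamma^*\lambda$ with respect to $\mathfrak m$. Apply lemma 4.1 with each of the measures $\gamma_*\mathfrak m$. For $\mathfrak m$-almost every $t$, it shows that these functions satisfy (7)–(9) on $X:=\Gamma$, with $t_\gamma:=\gamma t$.

Let $|\gamma|_t\le\infty$ be the least length of a path in $I$ from $t$ with product $\gamma$, and take $w(\gamma):=\gamma'(t)e^{-\varepsilon|\gamma|_t}$. Each of the functions $t\mapsto|v(\gamma)|+|\xi(\gamma)|$ has $\mathfrak m$-integral at most the total mass of $|d\bar u|+|\mu|$. Hence, by lemma 3.4,

$$
\int_{(S,T)}\sum_\gamma e^{-\varepsilon|\gamma|_t/4}\big(|v(\gamma)|+|\xi(\gamma)|\big)\,d\mathfrak m(t)<\infty .
$$

If $t$ is not expanding, then $w(\gamma)\le C_te^{-\varepsilon|\gamma|_t/2}$. So $\|v\|+\|\xi\|<\infty$ for $\mathfrak m$-almost every $t$ outside a countable set. At such times, lemma 4.2 gives

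$$
|v(\mathrm{id})|^2+|\xi(\mathrm{id})|^2\le C\sum_\gamma\gamma'(t)e^{-\varepsilon|\gamma|_t}z(\gamma)^2,\tag{12}
$$

with $C$ independent of $t$.

The measures $\gamma^*\lambda$ have no Cantor part. Thus the right side of (12) vanishes almost everywhere for the Cantor part of $\mathfrak m$. This proves theorem 2.3(i).

For the absolutely continuous parts, (12) reads

$$
\Big|\frac{d\bar u}{dt}\Big|^2+\Big|\frac{d\mu}{dt}\Big|^2\le C\sum_\gamma\gamma'(t)^3e^{-\varepsilon|\gamma|_t}\quad\text{a.e.}
$$

If there is no hyperbolic point, the right side is bounded, by lemmas 3.2(i) and 3.4. Together with (2), this proves (3). □

## 5 Singular optimal controls

### 5.1 A family of linear-quadratic problems

For any problem $(Q)$ and any measure $\mu\ge0$ on $I$, the control $u=-A^*\mu$ and its state $y=Au$ satisfy

$$
\begin{aligned}
u_s&=-\sum_j\int_{\{t>\sigma_js\}}B_j(t,s)^\top d\mu(t),\\
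\dot y_t&=\sum_{j:\ \theta_jt>S}\Big(\theta_j'(t)B_j(t,\theta_jt)u_{\theta_jt}+\int_S^{\theta_jt}D_\tau B_j(t,s)u_s\,ds\Big).
\end{aligned}\tag{13}
$$

In particular, $u$ is continuous if $\mu$ is nonatomic. Near the largest point of $\operatorname{supp}\mu$, only the term $j=0$ contributes, so that

$$
du=B_0(t,t)^\top\mu+O(dt).\tag{14}
$$

Suppose that $B$ is changed by at most $\varsigma\le1$ in $C^2$ norm while $\mu$ is kept fixed, and let $\Delta$ be the change in $y$. By (13) and its derivative,

$$
\|\dot\Delta\|_\infty\le C\varsigma\|\mu\|,\qquad|d\dot\Delta|\le C\varsigma\Big(\|\mu\|\,dt+\sum_{i,j}(\sigma_i\theta_j)^*\mu\Big).\tag{15}
$$

The second bound holds on the part of $(S,T)$ where all $\theta_jt>S$.

We now choose the kernels. The ingredients are pairwise disjoint compact intervals $J_1,\dots,J_n$, letters $s_l$, numbers $\pi_{lk}\ge0$ and $M_l>0$, and a smooth function $\omega>0$. Write $s_l=\vartheta_l^{-1}\varphi_l$, with $\vartheta_l,\varphi_l\in\{\theta_0,\dots,\theta_N\}$.

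Take cutoff functions $\chi_l$ with disjoint compact supports, equal to $1$ near $J_l$. Take any horizon whose interior contains all the sets $\theta_j(\operatorname{supp}\chi_l)$. For $u=(u^0,\dots,u^n)$, define

$$
(Au)_t:=\int_S^t\omega u^0\,ds+\sum_{l=1}^n\sqrt{M_l}\Big(\chi_l(t)\int_S^{\vartheta_lt}u^l\,ds-\sum_k\pi_{lk}\chi_k(t)\int_S^{\varphi_lt}u^l\,ds\Big).
$$

Let $\mu=\sum_k\mu_k$, with $\mu_k\ge0$ carried by $J_k$. Set

$$
F_k(t):=\mu_k((t,\infty)),\quad F:=\sum_kF_k,\quad W_l:=F_l-\sum_k\pi_{lk}F_k\circ s_l^{-1},\quad q_{lk}:=\frac{M_l\varphi_l'}{M_k\vartheta_k'} .
$$

Then $u=-A^*\mu$ has components $u^0=-\omega F$ and $u^l=-\sqrt{M_l}\,W_l\circ\vartheta_l^{-1}$. Near $J_k$, its state satisfies

$$
-\dot y=\omega^2F+M_k\vartheta_k'\Big(W_k-\sum_l\pi_{lk}q_{lk}\,W_l\circ s_l\Big).\tag{16}
$$

### 5.2 Jumps and Hölder singularities

*Proof of theorem 2.2(iii).* Let $t_l=s_lt_{l-1}$, $l\in\mathbb Z/n\mathbb Z$, be a contracting cycle, and write its slope as $\kappa^n<1$. By lemma 7.2, there are increasing local coordinates $\zeta_l$, centered at $t_l$, with $\zeta_l\circ s_l=\kappa\zeta_{l-1}$. Put $M_l:=\zeta_l'(t_l)/\vartheta_l'(t_l)$. Then $q_{l,l-1}(t_{l-1})=\kappa$.

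Fix $\beta\in[0,1)$, and $\varepsilon>0$ with $(1+\varepsilon)\kappa<1$. Let $\pi_{l,l-1}:=(1+\varepsilon)\kappa^\beta$, and let the other $\pi_{lk}$ be zero. Let $J_l$ be a small interval around $t_l$. Choose $\mu_l$ so that $F_l+\operatorname{sgn}(\zeta_l)|\zeta_l|^\beta$ is constant near $t_l$, and $F_l$ is smooth elsewhere. For $\beta=0$, take $\mu_l=2\delta_{t_l}$.

Write $\equiv$ for equality modulo smooth functions. We have $F_l\circ s_l\equiv\kappa^\beta F_{l-1}$, and hence $W_l\equiv-\varepsilon F_l$. Near $J_k$, (16) becomes

$$
\dot y\equiv(D_k-\omega^2)F_k,\qquad D_k:=\varepsilon M_k\vartheta_k'\big(1-(1+\varepsilon)\kappa^{2\beta}q_{k+1,k}\big).
$$

The function $D_k$ is positive near $J_k$ if this interval is small enough.

*Case $\beta>0$.* Take $\omega=\sqrt{D_k}$ near $J_k$. Then $y$ is smooth near $\bigcup J_k$. So there is a smooth $\psi\ge y$, equal to $y$ on $\bigcup J_k$, with $\psi(S)>0$. For this obstacle, $\mu$ is a multiplier. The optimal control is $\beta$-Hölder, and its component $-\omega F$ has no larger exponent.

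*Case $\beta=0$.* Take for $\omega$ a small constant. Then $\dot y$ jumps downwards at each $t_k$. So there is a smooth $\psi$ with $\psi(t_k)=y_{t_k}$ and

$$
\psi(t)-y_t\ge c_1\min_k|t-t_k|,\qquad c_1>0 .
$$

The functionals $u\mapsto(Au)_{t_k}$ are independent, thanks to the component $u^0$, so their Gram matrix is invertible. For nearby data, we can therefore choose masses close to $2$ at the points $t_k$ so that the state again equals the obstacle at these points.

By (13) and (15), the resulting change in $\psi-y$ has a small Lipschitz constant. It vanishes at the $t_k$, so the constraint still holds. The new measure is thus a multiplier, and by (14) the control jumps at $\max_kt_k$. This is not an echo time if $S$ and $T$ are chosen outside the countable set $\Gamma t_0$. □

### 5.3 Stable devil's staircases

We need a discrete maximum principle. Let $\pi\ge1$ and $q>0$ be numbers with $\pi q\le1$. For $x=(x_0,\dots,x_n)$, put

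$$
(\mathcal Tx)_k:=(x_k-\pi x_{k-1})-\pi q\,(x_{k+1}-\pi x_k),\qquad1\le k\le n,
$$

where the last term is omitted for $k=n$.

**Lemma 5.1.** *Let $x\ge0$ and $E\ge0$. If $(\mathcal Tx)_k\le E$ for every $k\ge1$ with $x_k>0$, then $x_k\le\pi^k(x_0+n^2E)$ for all $k$.*

*Proof.* Put $r_k:=(x_k-\pi x_{k-1})_+$ and $r_{n+1}:=0$. Then $r_k\le r_{k+1}+E$. This follows from the hypothesis when $x_k>0$, and $r_k=0$ otherwise. Hence $x_k\le\pi x_{k-1}+nE$, and we conclude by induction. □

*Proof of theorem 2.3(ii).* The coupling will send mass around the two branches of the horseshoe, with a gain between $1/2$ and $1$ on each. The total mass can then sustain itself, while a single atom cannot.

**Step 1: choice of the data.** Take the chain of lemma 3.3(ii), with $n$ large, and write $J_k=[t_k^-,t_k^+]$. The constants $C$ and the symbols $O(e^{-an})$ below are uniform in $n$. Set

$$
q:=e^{-a},\qquad\pi:=1+\frac1{10n},\qquad\pi_{l,l-1}:=\pi\ \ (l\ge2),\qquad\pi_{1,n'}=\pi_{1,n}:=\frac35,
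$$

and let the other $\pi_{lk}$ be zero. For large $n$ we have $\pi q<1$.

Let $M_1:=1$, and determine $M_2,\dots,M_n$ by $q_{l,l-1}(t_{l-1}^-)=q$. Since $\varphi_l'=(\vartheta_l'\circ s_l)s_l'$, multiplying these relations gives

$$
M_k\,\vartheta_k'(t_k^-)\,\gamma_k'(t_1^-)=q^{k-1}\vartheta_1'(t_1^-).
$$

By (6), it follows that on $J_k$

$$
q_{k+1,k}=q+O(e^{-an})\quad(k<n),\qquad q_{1k}=O(e^{-an})\quad(k=n',n).\tag{17}
$$

The derivatives of these functions are bounded by $C$. Take for $\omega$ a constant so small that $\varepsilon_k:=\omega^2/(M_k\vartheta_k')\le e^{-an}/n$ on each $J_k$.

Put $X_k:=1-F_k$ and $Y_l:=X_l-\sum_k\pi_{lk}X_k\circ s_l^{-1}$. Then $Y_l+W_l$ is a constant independent of $\mu$. By (16), we can choose a smooth $\psi'$ near $J_k$, independent of $\mu$, such that $G:=y-\psi$ satisfies

$$
\Lambda_k:=\frac{\dot G}{M_k\vartheta_k'}=Y_k-\sum_l\pi_{lk}q_{lk}\,Y_l\circ s_l-\varepsilon_kF+L(t-t_k^-).\tag{18}
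$$

We fix $L$, independent of $n$, so large that

$$
d\Lambda_k\ge dY_k-\sum_l\pi_{lk}q_{lk}\,s_l^*dY_l+dt\quad\text{on }\operatorname{int}J_k\tag{19}
$$

whenever all the $\mu_l$ have mass at most $3$. This is possible because $dF\le0$, because $q_{lk}'\,Y_l\circ s_l$ and $\varepsilon_k'F$ are bounded, and because each sum has at most two terms.

**Step 2: a reference problem.** Minimize

$$
\tfrac12\|A^*\mu\|_2^2+\int\psi\,d\mu
$$

over the measures $\mu=\sum\mu_k$, with $\mu_k\ge0$ of mass $2$ on $J_k$. A minimizer $\mu^0$ exists by weak$*$ compactness. The derivative of the functional is $-G$, so $\mu_k^0$ is carried by the points where $G$ attains its maximum over $J_k$. We adjust the additive constant of $\psi$ on each $J_k$ so that this maximum is $0$.

We claim that $G(t_k^\pm)<0$. Let $x_k:=\mu^0(\{t_k^-\})$ and $x_0:=0$. By (5),

$$
Y_1(t_1^-+)=x_1+\tfrac15,\qquad Y_l(t_l^-+)=x_l-\pi x_{l-1}+\pi-1\quad(l\ge2).
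$$

Hence, by (17) and (18), for large $n$,

$$
\Lambda_k(t_k^-+)\ge(\mathcal Tx)_k+(\pi-1)(1-\pi q)-Ce^{-an}>(\mathcal Tx)_k .
$$

If $x_k>0$, then $t_k^-$ is a maximum point, so $\Lambda_k(t_k^-+)\le0$. Lemma 5.1 with $E=0$ gives $x=0$. Therefore $\Lambda_k(t_k^-+)>0$, and so $G(t_k^-)<0$.

At the right end points, put $x_k:=\mu^0(\{t_k^+\})$. The same formulas hold for $-Y_l(t_l^+-)$ and $-\Lambda_k(t_k^+-)$, since $L|J_k|=O(e^{-an})$. This proves the claim.

We can now extend $\psi$ smoothly to $I$, with $\psi>y$ outside $\bigcup\operatorname{int}J_k$. This defines a problem $(Q^0)$ with multiplier $\mu^0$. The multiplier is unique, because $u^0=-\omega F$ and the constraint is inactive at $S$.

**Step 3: nearby problems.** A large negative constant $u^0$, with the other controls zero, is strictly feasible for all data near those of $(Q^0)$. By convex duality, these problems have multipliers, of uniformly bounded mass.

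As the data tend to those of $(Q^0)$, every weak$*$ limit of multipliers is a multiplier of $(Q^0)$, hence equals $\mu^0$. The states converge uniformly, since $AA^*$ has a continuous kernel that depends continuously on $B$.

So for close enough data, the contact set $\mathcal C$ lies in $\bigcup\operatorname{int}J_k$, and any multiplier $\mu$ has mass between $1$ and $3$ on each $J_k$.

Apply (11) to the perturbed problem. The derivative of its constraint function vanishes a.e. on $\mathcal C$. Hence (11) remains true when this derivative is first divided by $M_k\vartheta_k'$. Comparing with (19) by means of (15), we get

$$
dY_k-\sum_l\pi_{lk}q_{lk}\,s_l^*dY_l\le\varsigma\sum_{i,j}(\sigma_i\theta_j)^*\mu\quad\text{on }\mathcal C\cap J_k.\tag{20}
$$

Here, for fixed $n$, $\varsigma$ tends to $0$ with the size of the perturbation. The errors that are multiples of $dt$ have been absorbed by the term $dt$ in (19).

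**Step 4: a self-similar inequality.** Set $h_1:=s_1\gamma_{n'}$ and $h_2:=s_1\gamma_n$. These maps send $J_1$ onto disjoint subintervals of $J_1$. For some $C_1$ independent of $n$,

$$
e^{-C_1n}\le h_i'\le Ce^{-2an}\quad\text{on }J_1.\tag{21}
$$

Define measures on $J_1$ by

$$
\nu_k:=\gamma_k^*\mu_k\ \ (k\ge1),\qquad\nu:=\max_{k\ge1}\nu_k,\qquad\pi\nu_0:=\tfrac35(h_{1*}\nu_{n'}+h_{2*}\nu_n),
$$

where the maximum is taken in the lattice of measures. Then $\gamma_k^*dY_k=\nu_k-\pi\nu_{k-1}$ for $1\le k\le n$, and $dY_1\le\nu$.

Pull (20) back by $\gamma_k$ and use (17). On a set that carries $\nu_k$, we obtain

$$
\big(\mathcal T(\nu_0,\dots,\nu_n)\big)_k\le Ce^{-an}(\nu+h_1^*\nu+h_2^*\nu)+\varsigma\sum_{\gamma\in\mathcal F}\gamma^*\nu .
$$

Here $\mathcal F$ is the finite family of all the maps $\gamma_l^{-1}\sigma_i\theta_j\gamma_m$, counted with multiplicity.

Apply lemma 5.1 to the densities with respect to a common dominating measure. Since $\pi^n\le e^{1/10}<10/9$, it gives, on $J_1$,

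$$
\nu\le\tfrac23(h_{1*}\nu+h_{2*}\nu)+\delta\,(\nu+h_1^*\nu+h_2^*\nu)+\delta'\sum_{\gamma\in\mathcal F}\gamma^*\nu,\tag{22}
$$

with $\delta:=Cn^2e^{-an}$ and $\delta':=2n^2\varsigma$. We choose first $n$ large, and then the neighbourhood of the data so that $\delta'$ is small.

**Step 5: no atoms and no density.** Let $m\ge0$ be the largest mass that $\nu$ gives to a point. Since $h_1J_1$ and $h_2J_1$ are disjoint, (22) gives

$$
m\le\big(\tfrac23+3\delta+\delta'\#\mathcal F\big)m .
$$

Hence $m=0$.

Let $\xi$ be the density of the absolutely continuous part of $\nu$. This part also satisfies (22). Fix $\alpha\in(0,1)$, independent of $n$, with $a\alpha>C_1(1-\alpha)$. Raise the inequality between densities to the power $\alpha$, use the subadditivity of $x\mapsto x^\alpha$, and integrate over $J_1$. By (21) and changes of variables,

$$
\int\xi^\alpha dt\le\Big(2(Ce^{-2an})^{1-\alpha}+\delta^\alpha\big(1+2e^{C_1(1-\alpha)n}\big)+C_n(\delta')^\alpha\Big)\int\xi^\alpha dt,
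$$

where $C_n$ does not depend on the perturbation. The first two terms of the factor tend to $0$ as $n\to\infty$. The third is small with $\delta'$. The integral is finite, so $\xi=0$.

Thus $\nu$ is nonatomic and singular, and so is $\mu$. Also $\mu\ne0$, by step 3. The optimal control is continuous by (13), and it is not absolutely continuous by (14). □

## 6 Conclusion

For regular extremals, we have characterized the smooth deviations to which the continuity theorem of [6] extends, and the analytic deviations to which its Lipschitz theorem extends. Both statements are understood up to the echoes of the end points. Horseshoes produce singular continuous multipliers on open sets of problems, and for analytic deviations they are the only source of Cantor parts.

Analyticity entered the regularity proofs only through the growth bound of lemma 3.4, and any subexponential bound would do. We do not know whether theorems 2.2(ii) and 2.3(i) hold for all $C^\infty$ deviations.

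Our criteria concern all horizons at once, and the counterexamples use several controls. An exact criterion for one given horizon, or for a scalar control, remains open. So does the case of state-dependent delays, where the group itself depends on the trajectory.

## 7 Appendix

We recall the three results quoted in the proofs.

**Lemma 7.1** (chain rule). *Let $x$ have bounded variation on a bounded interval. Let $\Psi(t,x)$ be locally Lipschitz, with $D_x\Psi$ jointly continuous. Then*

$$
d\,\Psi(t,x_t)=\Big(\int_0^1D_x\Psi(t,x_{t-}+\varsigma[x_t])\,d\varsigma\Big)dx+O(dt).
$$

For $\Psi$ of class $C^1$, this is Vol'pert's formula [2, theorem 3.96]. The general case follows by mollifying in $t$: the functions $\Psi$ and $D_x\Psi$ converge locally uniformly, and $D_t\Psi$ stays locally bounded.

**Lemma 7.2** (Sternberg [23]). *Let $\gamma$ be a $C^\infty$ local diffeomorphism of $\mathbb R$ with $\gamma t_0=t_0$ and $\gamma'(t_0)=\kappa\in(0,1)$. There is an increasing $C^\infty$ local coordinate $\zeta$ with $\zeta(t_0)=0$ and $\zeta\circ\gamma=\kappa\zeta$.*

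Two increasing homeomorphisms of an open interval are *crossed* if one of them maps an end point of a component of the set of points moved by the other into that component.

**Lemma 7.3** (see [17, section 2.2]). *A finitely generated group of increasing homeomorphisms of an open interval, without crossed elements, preserves a nonzero Radon measure on that interval.*
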